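\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eqdef}{\overset{\mathrm{def}}{=}}

\title{\LARGE\bf Exact network-independent guarantees for log-linear learning in coordination games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents with bounded rationality often have to agree on an action over a network that nobody designed. We study log-linear learning in a binary coordination game where each agent compares a weighted average of its neighbors' actions with a threshold of at most $q<1/2$. The network may be irregular, weighted and directed, so the game need not have an exact potential. We determine exactly the probability of playing the favored action that can be guaranteed to every agent, up to any fixed error, in a time independent of the network. Below an explicit critical rationality, it is the long-run level of two agents who observe each other, which exceeds $1/2$. From the critical rationality on, it is the lowest equilibrium level of a well-mixed population, which is less than $q$. This gives necessary and sufficient conditions for reaching a prescribed majority in bounded expected time, both on all networks and on all sufficiently well-connected ones. Connectivity lowers the rationality that is required, but leaves the upper limit unchanged. Below the critical rationality, well-connected networks also mix in $O(N\log N)$ revisions. For small $q$ and in part of the same range, some directed networks need exponentially many.
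\end{abstract}

\section{Introduction}

Mistakes play two roles when a group learns to coordinate. Agents who err too often never agree on anything. Agents who almost never err may remain for a very long time at an inferior convention, because nobody leaves it alone. A useful level of rationality lies between these extremes, and where it lies may depend on who observes whom.

In this paper, we locate both ends of this range when the network is unknown. Our starting point is the task allocation game of Zhang and Vasconcelos \cite{ZV}, who asked how far connectivity can replace rationality under \textit{Log-Linear Learning} (LLL) \cite{Blume,MS}. Their payoffs are defined on any undirected graph, but their analysis concerns the stationary distribution on regular graphs, where the game has an exact potential. They left the finite-time behavior open. Wang, Akyol and Vasconcelos \cite{WAV} treat the stationary distribution on irregular graphs, with payoffs rescaled so that an exact potential exists.

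The speed of learning is known to depend strongly on the network when mistakes are rare \cite{Ellison,MoSa}. At a fixed noise level, Kreindler and Young studied the threshold between fast and slow convergence in a well-mixed population \cite{KY13}. They later obtained waiting-time bounds that do not depend on the topology \cite{KY14}. Arieli, Babichenko, Peretz and Young \cite{ABPY} proved such bounds for directed networks with arbitrary degrees. These network-independent results are sufficient conditions. To our knowledge, neither the exact range of parameters nor the exact level of adoption that can be guaranteed was known. For symmetric weights, LLL is the Glauber dynamics of an Ising model, for which there are sharp mixing results \cite{MoSly,CHK} and a mean-field upper bound on the magnetization \cite{Thompson}. Their proofs use the Gibbs distribution, which is not available here.

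Our main result is the exact guarantee. Suppose that all agents have rationality $\beta$ and thresholds at most $q\in(0,1/2)$, and let
\begin{equation}\label{eq:betac}
\beta_c\eqdef\min_{0<x<q}\frac{1}{q-x}\log\frac{1-x}{x}.
\end{equation}
Consider the smallest probability of playing action $1$ at time $t$, over all networks, agents and initial profiles. If $\beta<\beta_c$, it converges as $t\to\infty$ to
\begin{equation}\label{eq:pair}
p_\circ\eqdef\frac{1+e^{\beta(1-q)}}{2+e^{\beta q}+e^{\beta(1-q)}}>\frac12 .
\end{equation}
If $\beta\ge\beta_c$, it converges to the lowest equilibrium level of a well-mixed population. The worst network is thus a single pair of agents in the first regime, and a large complete graph in the second.

The proof uses two couplings under which two copies of the process rarely play $0$ at the same agent. The first is the classical antithetic coupling \cite{HM}. Our use of it was suggested by the pairing of opposite fields in the correlation inequality of Ding, Song and Sun \cite{DSS}. The second lets us apply the spectral bound for intersecting families, in the form given by Friedgut \cite{Friedgut}.

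Section II describes the model, and Section III the two extremal networks. Sections IV and V construct the couplings. Section VI combines them into the main theorem. Section VII derives the trade-off between rationality and connectivity. Section VIII shows that the guarantee can hold when mixing is exponentially slow. Section IX evaluates the formulas, and Section X lists open questions.

\section{Problem setup}

\subsection{Coordination games over arbitrary networks}

Let $[N]\eqdef\{1,\dots,N\}$, $N\ge2$, be the set of agents. A \textit{network} is a nonnegative $N\times N$ matrix $P$ with zero diagonal and unit row sums. It need not be symmetric or connected. Its \textit{connectivity} is $K\eqdef1/\max_{i,j}P_{ij}$. At the profile $a\in\{0,1\}^N$, agent $i$ receives
\begin{equation}
U_i(a)=a_i\big(x_i(a)-q_i\big),\quad x_i(a)\eqdef\sum_jP_{ij}a_j,
\end{equation}
where $q_i$ is its \textit{threshold}. We write $P_i(Z)\eqdef\sum_{j\in Z}P_{ij}$.

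\begin{remark}[Task allocation]
The game of \cite{ZV} has $P_{ij}=1/|\mathcal N_i|$ for $j$ in the neighborhood $\mathcal N_i$, and $q_i=|\mathcal N_i|\theta/N$, where $\theta$ is the task difficulty. In that case, $K$ is the minimum degree. Thresholds below $1/2$ favor action $1$. The case of thresholds above $1/2$ follows by exchanging the two actions.
\end{remark}

\subsection{Log-Linear Learning}

Fix $\beta>0$ and $q\in(0,1/2)$ throughout, and define
\begin{equation}
f(x)\eqdef\frac1{1+e^{-\beta(x-q)}},\quad b\eqdef\frac\beta4,\quad h\eqdef b(1-2q).
\end{equation}
Note that $0<f'\le b$. Each agent revises at the times of an independent Poisson clock of rate one. A revising agent $i$ chooses $1$ with probability
\[
f_i(a)\eqdef f\big(x_i(a)+q-q_i\big).
\]
The sequence of revisions is the usual LLL chain, and one unit of time corresponds to $N$ revisions on average. Let
\begin{equation}
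\underline p(t)\eqdef\inf\Pr\big(a_i(t)=1\big),
\end{equation}
where the infimum runs over all sizes, networks, agents, initial profiles and thresholds $q_j\le q$. Let $\overline p(t)$ be the corresponding supremum with thresholds $q_j\ge q$.

In the \textit{monotone coupling}, all copies of the process share their clocks and one uniform variable $V$ per revision, and the agent chooses $1$ when $V\le f_i(a)$. A copy that starts higher and has lower thresholds stays higher. Therefore, when bounding $\underline p$, we may assume that $q_j=q$ and $a_j(0)=0$ for all $j$. When bounding $\overline p$, we may assume that $q_j=q$ and $a_j(0)=1$.

\begin{lemma}\label{lem:comp}
Let $c_1\ge0$, and suppose that
\[
\dot o_i\le-o_i+c_0+c_1\textstyle\sum_jP_{ij}o_j,\quad i\in[N].
\]
Then $o_i(t)\le w(t)$, where $\dot w=c_0-(1-c_1)w$ and $w(0)=\max_jo_j(0)$.
\end{lemma}

\begin{proof}
The vector $v$ with entries $o_i-w$ satisfies $v(0)\le0$ and $\dot v\le(c_1P-I)v$. The matrix $e^{t(c_1P-I)}$ is nonnegative for $t\ge0$, so $v(t)\le0$.
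\end{proof}

\section{Two reference networks}

\subsection{The pair}

The constant in \eqref{eq:pair} equals $f(0)/\sigma$, where $\sigma\eqdef f(0)+1-f(1)$.

\begin{proposition}\label{prop:pair}
Two agents with threshold $q$ who observe each other, and who start at $0$, each play $1$ at time $t$ with probability $p_\circ(1-e^{-\sigma t})$.
\end{proposition}

\begin{proof}
This probability satisfies $\dot p=(1-p)f(0)+pf(1)-p=f(0)-\sigma p$.
\end{proof}

\subsection{The well-mixed population}

Let $x_-$ and $x_+$ be the smallest and largest fixed points of $f$. For $z\in\{0,1\}$, let $x^z(t)$ solve $\dot x=f(x)-x$ with $x(0)=z$. Then $x^0(t)$ increases to $x_-$ without reaching it, and $x^1(t)$ decreases to $x_+$. We write $s^+=\max\{s,0\}$ and define
\begin{equation}
\psi(u)\eqdef\tanh(bu-h),\qquad\rho\eqdef\sup_{0<u\le1}\frac{\psi(u)^+}{u}.
\end{equation}
Notice that $\psi(1-2x)=1-2f(x)$.

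\begin{proposition}\label{prop:fixed}
The only fixed point of $f$ in $[1/2,1]$ is $x_+$, and $f'(x_+)<1$. If $\beta<\beta_c$, then $x_-=x_+$ and $\rho<1$. If $\beta\ge\beta_c$, then $0<x_-<q$.
\end{proposition}

\begin{proof}
The first claim holds because $f$ is strictly concave on $[1/2,1]$, with $f(1/2)>1/2$ and $f(1)<1$. We have $f(x)>x$ at $0$ and on $[q,1/2]$. For $0<x<q$, this inequality is equivalent to $\beta(q-x)<\log((1-x)/x)$. Thus it holds on all of $[0,1/2]$ exactly when $\beta<\beta_c$. In that case, $\psi(u)<u$ on $[0,1]$. Since $\psi(u)^+/u$ is continuous and vanishes near $0$, we obtain $\rho<1$.
\end{proof}

Over a bounded time, every network of high connectivity behaves like the well-mixed population. This is a fluid limit in the spirit of \cite{Kurtz}. We need it uniformly in $N$, and with some agents frozen.

\begin{lemma}\label{lem:fluid}
Let all thresholds equal $q$. Freeze the agents of a set $S$ at $0$, and start all others at $z\in\{0,1\}$. For $t\le T$ and every $j$,
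\begin{equation}
\E\big|x_j(a(t))-x^z(t)\big|\le C_T\frac{1+|S|}{\sqrt K},
\end{equation}
where $C_T$ depends only on $T$ and $\beta$. The same bound holds for $|\Pr(a_j(t)=1)-x^z(t)|$ when $j\notin S$.
\end{lemma}

\begin{proof}
Couple monotonically two copies that initially differ only at agent $k$. Their vector $d$ of disagreement probabilities satisfies $\dot d\le bPd$. Hence changing the initial action of $k$ changes $\E\,x_j(a(s))$ by at most
\[
v_k(s)\eqdef\big(Pe^{bsP}\big)_{jk}.
\]
Every positive power of $P$ has unit row sums and entries at most $1/K$. Thus $\sum_kv_k(s)=e^{bs}$ and $v_k(s)\le e^{bs}/K$.

The martingale $s\mapsto\E[x_j(a(t))\mid a(s)]$ jumps by at most $v_k(t-s)$ when $k$ revises. Its quadratic variation gives
\[
\operatorname{Var}x_j(a(t))\le\int_0^t\sum_kv_k(s)^2\,ds\le\frac{Te^{2bT}}K.
\]
Let $\delta(t)\eqdef\max_{k\notin S}|\Pr(a_k(t)=1)-x^z(t)|$. For every $j$,
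\[
\E|x_j(a(t))-x^z(t)|\le\delta(t)+\frac{|S|}K+\frac{\sqrt Te^{bT}}{\sqrt K}.
\]
For $k\notin S$, we have $\frac d{dt}\E a_k=\E f(x_k)-\E a_k$. Therefore, $\delta(t)$ is at most $b$ times the integral over $[0,t]$ of the right-hand side above. Gronwall's inequality completes the proof.
\end{proof}

\section{A coupling with opposite noise}

In Sections IV--VI, all thresholds equal $q$. Let $Z(t)$ be the set of agents playing $0$. A revising agent $i$ chooses $0$ with probability $\varphi(P_i(Z))$, where
\begin{equation}
\varphi(y)\eqdef1-f(1-y)=\tfrac12\big(1+\psi(2y-1)\big).
\end{equation}
In the \textit{antithetic coupling}, two copies $Z$ and $Z'$ share their clocks. At each revision, one uses a uniform variable $V$ and the other uses $1-V$.

\begin{lemma}\label{lem:anti}
Under the antithetic coupling, a revising agent $i$ chooses $0$ in both copies with probability at most $\psi(u)^+$, where $u=P_i(Z\cap Z')$.
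\end{lemma}

\begin{proof}
Let $y=P_i(Z)$ and $y'=P_i(Z')$. The probability is $(\varphi(y)+\varphi(y')-1)^+$. Set $s=b(y+y'-1)-h$ and $d=b(y-y')$. Then
\begin{align*}
\varphi(y)+\varphi(y')-1&=\frac{\tanh(s+d)+\tanh(s-d)}2\\
&=\frac{\sinh2s}{\cosh2s+\cosh2d}\le(\tanh s)^+.
\end{align*}
Finally, $y+y'-1\le u$.
\end{proof}

If $\beta<\beta_c$, then $\psi(u)^+\le\rho u$ with $\rho<1$. Lemma~\ref{lem:comp} then gives, for any initial profiles,
\begin{equation}\label{eq:overlap}
\Pr\big(i\in Z(t)\cap Z'(t)\big)\le e^{-(1-\rho)t}.
\end{equation}

\begin{theorem}\label{thm:mf}
The following statements hold.
\begin{enumerate}
\item If $\beta<\beta_c$, then $\underline p(t)\ge\frac12(1-e^{-(1-\rho)t})$.
\item If $\beta\ge\beta_c$, then $\lim_{t\to\infty}\underline p(t)=x_-$.
\item For every $\beta>0$, $\lim_{t\to\infty}\overline p(t)=x_+$.
\end{enumerate}
\end{theorem}

\begin{proof}
Start both antithetic copies from $Z=[N]$. They have the same law, so
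\begin{equation}\label{eq:half}
2\Pr\big(i\in Z(t)\big)\le1+\Pr\big(i\in Z(t)\cap Z'(t)\big).
\end{equation}
Together with \eqref{eq:overlap}, this proves 1).

For 2), let $u_-=1-2x_->h/b$, and fix $v\in(u_-,1]$. The function $\psi$ is strictly concave on $[h/b,1]$, fixes $u_-$, and lies below the diagonal on $(u_-,1]$. Hence its tangent $c_0+c_1u$ at $v$ satisfies $0<c_1<1$ and $c_0/(1-c_1)<v$. This tangent lies above $\psi$ on $[h/b,1]$. Evaluating it at $u_-$ gives $c_0\ge(1-c_1)u_->0$, so it lies above $\psi^+$ on all of $[0,1]$. Lemmas \ref{lem:anti} and \ref{lem:comp} yield
\[
\Pr\big(i\in Z(t)\cap Z'(t)\big)\le v+e^{-(1-c_1)t}.
\]
Using \eqref{eq:half} and letting $v\downarrow u_-$, we get $\liminf\underline p(t)\ge x_-$. Conversely, Lemma~\ref{lem:fluid} applied to large complete graphs gives $\underline p(t)\le x^0(t)<x_-$.

For 3), exchange the two actions, which replaces $h$ by $-h$ in Lemma~\ref{lem:anti}. The function $\tanh(bu+h)$ is positive and concave on $[0,1]$. Its tangent at the fixed point $2x_+-1$ has slope $f'(x_+)<1$. The same argument gives
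\[
\overline p(t)\le x_++\tfrac12e^{-(1-f'(x_+))t}.
\]
Large complete graphs give $\overline p(t)\ge x^1(t)>x_+$.
\end{proof}

\begin{remark}
A direct approach, used in \cite{KY14}, replaces $f$ by a convex minorant and applies Jensen's inequality. At $\beta=\beta_c$, the chord of $f$ between $x_-$ and $1$ passes strictly below $(1/2,1/2)$. By continuity, so does every convex minorant of $f$ when $\beta$ is slightly less than $\beta_c$. That approach therefore cannot certify a majority up to $\beta_c$.
\end{remark}

\section{Alternative form for the revision rule}

Inequality \eqref{eq:half} cannot give a level above $1/2$. To go further, we write a revision as a mixture of a coin toss and a rule that never chooses $0$ on two disjoint sets. Let
\[
G(y)\eqdef\frac{\varphi(y)-\varphi(0)}{\varphi(1)-\varphi(0)},\quad y\in[0,1].
\]

\begin{proposition}\label{prop:rule}
For each agent $i$, there is a random function $\Gamma$ from subsets of $[N]$ to $\{0,1\}$ such that:
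\begin{enumerate}
\item $\Pr(\Gamma(Z)=1)=G(P_i(Z))$ for every $Z$;
\item $\Gamma(Z)\le\Gamma(Z')$ whenever $Z\subseteq Z'$;
\item $\Gamma(Z)\Gamma(Z')=0$ whenever $Z\cap Z'=\emptyset$.
\end{enumerate}
\end{proposition}

\begin{proof}
The derivative $G'$ is a decreasing function of the distance to $1-q>1/2$. Thus $G$ is convex on $[0,1-q]$ and concave on $[1-q,1]$, and $G'(y)\le G'(1-y)$ for $y\le1/2$. Integrating, we obtain
\begin{equation}\label{eq:G}
G(y)+G(1-y)\le1,\quad y\in[0,1].
\end{equation}
In particular, $G(1/2)\le1/2$. By convexity, $G(y)\le y$ for $y\le1/2$. Define
\[
\alpha(y)\eqdef\min\Big\{1,\frac{G(y)}y\Big\},\ \ \gamma(y)\eqdef\min\Big\{1,\frac{1-G(y)}{1-y}\Big\}.
\]
The function $yG'(y)-G(y)$ vanishes at $0$ and has derivative $yG''(y)$. Hence $G(y)/y$ first increases, and then possibly decreases to its final value $1$. It follows that $\alpha$ is nondecreasing. The same argument applied to $1-G(1-y)$ shows that $\gamma$ is nonincreasing.

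Draw a neighbor $j$ with probability $P_{ij}$, and an independent uniform $V\in(0,1)$. With $y=P_i(Z)$, set $\Gamma(Z)=1$ exactly when
\[
\big(j\in Z,\ V\le\alpha(y)\big)\quad\text{or}\quad\big(j\notin Z,\ V>\gamma(y)\big).
\]
This event has probability $\min\{y,G(y)\}+(G(y)-y)^+=G(y)$, which proves 1).

Let $y'=P_i(Z')$. For 2), the monotonicity of $\alpha$ and $\gamma$ settles all cases except $j\in Z'\setminus Z$. In that case, $\Gamma(Z)=1$ implies $G(y)>y$. Then $\alpha(y')\ge\alpha(y)=1$, and $\Gamma(Z')=1$.

For 3), we have $y+y'\le1$. If $j\in Z$ and $\Gamma(Z)=1$, then \eqref{eq:G} gives
\[
V\le\alpha(y)\le\alpha(1-y')\le\gamma(y'),
\]
so $\Gamma(Z')=0$. The case $j\in Z'$ is symmetric. If $j$ is in neither set, we use that one of $y,y'$ is at most $1/2$, where $\gamma$ equals $1$.
\end{proof}

Define
\begin{equation}
\varepsilon\eqdef1-p_\circ,\qquad r\eqdef\frac\varepsilon{1-\varepsilon}=\frac{1+e^{\beta q}}{1+e^{\beta(1-q)}}<1.
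\end{equation}
Since $\varphi=\sigma\varepsilon+(1-\sigma)G$, a revision can be performed as follows. With probability $\sigma$, it is \textit{spontaneous}: the agent tosses a coin $\xi\in\{0,1\}$ of mean $\varepsilon$, and chooses $0$ when $\xi=1$. Otherwise, it draws a fresh rule $\Gamma$, and chooses $0$ when $\Gamma(Z)=1$.

In the \textit{disjoint coupling}, two copies share their clocks, their revision types and their rules. Their coins $(\xi,\xi')$ equal $(1,0)$ and $(0,1)$ with probability $\varepsilon$ each, and $(0,0)$ otherwise, independently across revisions.

\begin{lemma}\label{lem:disj}
Under the disjoint coupling, a revising agent $i$ chooses $0$ in both copies with probability at most $bu$, where $u=P_i(Z\cap Z')$.
\end{lemma}

\begin{proof}
This cannot happen at a spontaneous revision. Otherwise, $\Gamma(Z')=1$ forces $\Gamma(Z\setminus Z')=0$. By Proposition~\ref{prop:rule}, the probability is at most
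\[
(1-\sigma)\big(G(y)-G(y-u)\big)=\varphi(y)-\varphi(y-u)\le bu,
\]
where $y=P_i(Z)$.
\end{proof}

The next inequality is the spectral argument of \cite{Friedgut}. We include its short proof.

\begin{lemma}\label{lem:spec}
Let $(\xi_k,\xi_k')$, $k\le n$, be independent pairs of coins as above. If $F:\{0,1\}^n\to\{0,1\}$ and $m=\E F(\xi)$, then
\[
\E\big[F(\xi)F(\xi')\big]\ge(1+r)\,m\,(m-\varepsilon).
\]
\end{lemma}

\begin{proof}
Let $\chi_k=(\xi_k-\varepsilon)/\sqrt{\varepsilon(1-\varepsilon)}$, and define $\chi'_k$ likewise. Then $\E\chi_k\chi_k'=-r$. Expand $F$ in the orthonormal basis $\prod_{k\in S}\chi_k$, with coefficients $\hat F_S$. Since $(-r)^{|S|}\ge-r$,
\[
\E\big[F(\xi)F(\xi')\big]=\sum_S(-r)^{|S|}\hat F_S^2\ge m^2-r(m-m^2).
\]
The claim follows from $(1+r)\varepsilon=r$.
\end{proof}

\section{The worst-case level of coordination}

We now run the two couplings one after the other. The first makes the two sets of agents playing $0$ almost disjoint, and the second keeps them so for a while. By Lemma~\ref{lem:spec}, the probability of playing $0$ is then either at most about $\varepsilon$, or still falling.

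\begin{theorem}\label{thm:main}
Let $\beta<\beta_c$, and define
\[
\Lambda\eqdef1+\frac{b+1}{1-\rho},\qquad c\eqdef-\frac{\log(1-r/2)}{\log\Lambda}>0.
\]
For all $t\ge1$,
\begin{equation}
p_\circ-6t^{-c}\le\underline p(t)\le p_\circ.
\end{equation}
\end{theorem}

\begin{proof}
The upper bound follows from Proposition~\ref{prop:pair}. For the lower bound, fix a network and an agent $i$. Let $m(t)=\Pr(i\in Z(t))$, with $Z(0)=[N]$. The Markov property and the monotone coupling show that $m$ is nonincreasing.

Fix $s>0$ and set $T=(\Lambda-1)s$. Start two copies $Z,Z'$ from $[N]$. Use the antithetic coupling on $[0,T]$, and the disjoint coupling on $(T,T+s]$. By \eqref{eq:overlap} and Lemmas \ref{lem:disj} and \ref{lem:comp}, at time $T+s$ we have
\begin{equation}\label{eq:small}
\Pr(i\in Z\cap Z')\le e^{-(1-\rho)T+bs}=e^{-s}.
\end{equation}

Introduce two more copies $B,B'$ that start from $[N]$ at time $T$, and then use the same randomness as $Z,Z'$, respectively. The rules are monotone, so $B\supseteq Z$ and $B'\supseteq Z'$. At time $T+s=\Lambda s$, each of the events $\{i\in B\setminus Z\}$ and $\{i\in B'\setminus Z'\}$ therefore has probability $m(s)-m(\Lambda s)$. With \eqref{eq:small}, this gives
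\begin{equation}\label{eq:upper}
\Pr(i\in B\cap B')\le e^{-s}+2\big(m(s)-m(\Lambda s)\big).
\end{equation}

Condition on the clocks, types and rules in $(T,T+s]$. The indicator of $\{i\in B\}$ is then a function $F(\xi)$ of finitely many coins, and the indicator of $\{i\in B'\}$ is $F(\xi')$. Apply Lemma~\ref{lem:spec}. Its right-hand side is convex in $m$, so averaging over the conditioning gives
\begin{equation}\label{eq:lower}
\Pr(i\in B\cap B')\ge(1+r)\,m(s)\big(m(s)-\varepsilon\big).
\end{equation}

Let $d(t)=(m(t)-\varepsilon)^+$ and $\kappa=1-r/2\in(1/2,1)$. If $m(s)>\varepsilon$, the right-hand side of \eqref{eq:lower} is at least $rd(s)$. Comparing with \eqref{eq:upper}, we obtain
\begin{equation}\label{eq:rec}
d(\Lambda s)\le\kappa\,d(s)+\tfrac12e^{-s}.
\end{equation}
If $m(s)\le\varepsilon$, then $d(\Lambda s)=0$, and \eqref{eq:rec} holds as well.

Since $\Lambda\ge2$, we have $\Lambda^k\ge k+1$. Iterating \eqref{eq:rec} from $s=1$,
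\[
d(\Lambda^k)\le\kappa^k\Big(1+\frac12\sum_{j\ge1}(2/e)^j\Big)\le3\kappa^k.
\]
For $t\ge1$, take $k=\lfloor\log t/\log\Lambda\rfloor$. Then $d(t)\le3\kappa^k\le6t^{-c}$.
\end{proof}

\begin{remark}
Both couplings act on one revision at a time. The lower bound therefore also holds when each agent has its own $q_i\in(0,1/2)$ and its own rationality $\beta_i\in(0,\beta_c(q_i))$. It suffices to replace $\rho$, $r$ and $b$ by their largest values over the agents, and $p_\circ$ by $1/(1+r)$.
\end{remark}

\section{Trade-off between rationality and connectivity}

\subsection{Networks of high connectivity}

Connectivity raises the guarantee from $p_\circ$ to $x_+$. By Theorem~\ref{thm:mf}, no network with thresholds equal to $q$ does better than $x_+$ in the long run.

\begin{theorem}\label{thm:K}
Let $\beta<\beta_c$ and $\delta>0$. There are $K_0$ and $T$, depending only on $\beta$, $q$ and $\delta$, such that the following holds for every network with $K\ge K_0$, all thresholds $q_j\le q$ and every initial profile.
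\begin{enumerate}
\item $\Pr(a_i(t)=1)\ge x_+-\delta$ for all $i$ and all $t\ge T$.
\item The total variation distance between the law of $a(t)$ and the stationary law is at most $N2^{-\lfloor t/T\rfloor}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\ell(x)\eqdef f'(\max\{x,q\})=\sup_{x'\ge x}f'(x')$. This function is nonincreasing, Lipschitz and at most $b$. By Proposition~\ref{prop:fixed}, $x^0(t)\to x_+$ and $\ell(x_+)<1$. Choose $T$ such that $x^0(T)\ge x_+-\delta/2$ and
\begin{equation}\label{eq:T}
\exp\int_0^T\big(\ell(x^0(t))-1\big)\,dt\le\frac14.
\end{equation}
For large $K_0$, statement 1) follows from Lemma~\ref{lem:fluid} and the monotone coupling, applied on $[t-T,t]$.

For 2), let $a^{kz}$ be the profile $a$ with coordinate $k$ set to $z$, and let $\Delta_kg(a)=g(a^{k1})-g(a^{k0})$. Fix $i$, and define
\[
g_t(a)=\Pr\big(a_i(t)=1\mid a(0)=a\big),\quad u_k(t,a)=\Delta_kg_t(a).
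\]
We claim that, for large $K_0$,
\begin{equation}\label{eq:infl}
\sum_k\max_au_k(T,a)\le\frac12.
\end{equation}
The generator of LLL is $\mathcal Lg=\sum_j(f_j-a_j)\Delta_jg$. Apply $\Delta_k$ to $\partial_tg_t=\mathcal Lg_t$. Since $f_k$ does not depend on $a_k$, the product rule gives
\[
\partial_tu_k=(\mathcal L^k-1)u_k+\sum_{j\ne k}\Delta_kf_j(a)\,u_j(t,a^{k1}),
\]
where $\mathcal L^k$ is the generator with agent $k$ frozen at $0$. Moreover, $u_k(0,a)$ is $1$ for $k=i$ and $0$ otherwise. Iterating the variation of constants formula, we obtain
\begin{equation}\label{eq:paths}
u_k(T,a)=e^{-T}\sum\int\E\prod_{l=1}^n\Delta_{k_{l-1}}f_{k_l}\big(\tilde a(t_l-)\big)\,dt.
\end{equation}
The sum runs over $n\ge0$ and sequences $k=k_0,\dots,k_n=i$. The integral runs over $0=t_0<t_1<\dots<t_n<T$. The process $\tilde a$ follows LLL from $a$, except that $k_{l-1}$ is frozen at $0$ on $[t_{l-1},t_l)$ and is set to $1$ at $t_l$. The series converges because $\sum_j\Delta_kf_j\le bN$.

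Let $S=\{k_0,\dots,k_n\}$, and let $a^S$ be the process of Lemma~\ref{lem:fluid} with $z=0$. Under the monotone coupling, $\tilde a\ge a^S$. Since all thresholds are at most $q$, the $l$-th factor in \eqref{eq:paths} is at most
\[
P_{k_lk_{l-1}}\,\ell\big(x_{k_l}(a^S(t_l-))\big).
\]
By Lemma~\ref{lem:fluid}, the expected product of the factors $\ell(\cdot)$ is at most
\[
\prod_{l=1}^n\ell\big(x^0(t_l)\big)+\frac{C\,n(n+2)\,b^{n-1}}{\sqrt K},
\]
where $C$ depends only on $T$ and $\beta$. This bound depends on neither $a$ nor the sequence. For each $n$, the products $\prod_lP_{k_lk_{l-1}}$ sum to one over all $k_0,\dots,k_{n-1}$. The domain of integration has volume $T^n/n!$. Summing over $n$ and using \eqref{eq:T}, the left-hand side of \eqref{eq:infl} is at most $1/4+C'/\sqrt K$, where $C'$ again depends only on $T$ and $\beta$. This proves the claim.

Couple monotonically the copies $a^+$ and $a^-$ started from all ones and all zeros. Let $d_k(t)$ be the probability that they differ at $k$. By \eqref{eq:infl},
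\[
d_i(t+T)=\E\big[g_T(a^+(t))-g_T(a^-(t))\big]\le\tfrac12\max_kd_k(t).
\]
Every other copy, including a stationary one, lies between $a^-$ and $a^+$. A union bound over the agents gives 2).
\end{proof}

\subsection{The admissible range of rationality}

Fix a target $p\in(1/2,1)$. Let $\tau_p$ be the first time at which at least $pN$ agents play $1$. We say that a class of networks is \textit{fast} if $\E\tau_p$ is bounded over the class, over all initial profiles and over all thresholds $q_j\le q$.

The ratio $1/r$ increases strictly from $1$ to $\infty$ with $\beta$. Let $\beta_1$ be the value at which it equals $p/(1-p)$, and let
\begin{equation}
\beta_\infty\eqdef\frac1{p-q}\log\frac p{1-p}.
\end{equation}
Then $\beta>\beta_1$ means $p_\circ>p$, and $\beta>\beta_\infty$ means $x_+>p$. Proposition~\ref{prop:pair} and Theorem~\ref{thm:mf} give $p_\circ\le x_+$, so $\beta_\infty\le\beta_1$.

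\begin{corollary}\label{cor:window}
The class of all networks is fast if and only if
\begin{equation}
\beta_1<\beta<\beta_c.
\end{equation}
The class of networks with $K\ge K_0$ is fast for some $K_0$ if and only if
\begin{equation}
\beta_\infty<\beta<\beta_c.
\end{equation}
\end{corollary}

\begin{proof}
In the stated ranges, Theorems \ref{thm:main} and \ref{thm:K} give a time $t_0$ and a level $p'>p$ such that, from every profile, the expected fraction playing $1$ at time $t_0$ is at least $p'$. This fraction is then at least $p$ with probability at least $p'-p$. By the Markov property, $\E\tau_p\le t_0/(p'-p)$.

For the converse, take all thresholds equal to $q$, start from all zeros, and let $N\to\infty$. On complete graphs, the fraction playing $1$ at time $t$ converges in probability to $x^0(t)<x_-$, by Lemma~\ref{lem:fluid}. On disjoint pairs, it converges to $p_\circ(1-e^{-\sigma t})$. Each revision changes the fraction by at most $1/N$, so both limits are uniform on bounded time intervals.

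If $\beta\ge\beta_c$ or $\beta\le\beta_\infty$, then $x_-\le p$, and $\tau_p\to\infty$ in probability on complete graphs. If $\beta\le\beta_1$, the same holds on disjoint pairs.
\end{proof}

\section{Coordination without mixing}

Theorem~\ref{thm:main} cannot be explained by fast convergence to the stationary law. Recall that the \textit{mixing time} is the first time at which the law of $a(t)$ is within $1/4$ of the stationary law in total variation, from every initial profile. By \eqref{eq:betac}, $q\beta_c\ge\log((1-q)/q)$. The range $8/q\le\beta<\beta_c$ is therefore nonempty for all small $q$.

\begin{theorem}\label{thm:slow}
Let $q\le1/4$ and $\beta\ge8/q$. There are $c'>0$ and arbitrarily large directed weighted networks, with all thresholds equal to $q$, whose mixing time is at least $e^{c'N}$.
\end{theorem}

\begin{proof}
We build a module whose output reacts steeply to an input, and then feed back the average output of many modules.

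\textit{The module.} It has two leaders who observe only each other, and $D\ge2$ layers of $M$ agents. An agent in layer $d\ge2$ puts weight $1-2q$ on the first leader, and spreads weight $2q$ evenly over layer $d-1$. An agent in layer $1$ puts weight $1-w$ on the first leader, and weight $w$ on a constant input $v\in\mathbb R$. Let $R(w,v)$ be the stationary expected fraction of layer $D$ playing $1$. It is continuous in $(w,v)$, and
\begin{equation}\label{eq:R}
q\le\tfrac14<p_\circ f(1-2q)\le R(w,v)<1.
\end{equation}
Set $\eta=2^{-D}$ and $R_\pm(y)=R(q/y,y\pm\eta)$. We claim that, for suitable $D$ and $M$,
\begin{equation}\label{eq:steep}
R_+(y)-R_-(y)>2\eta,\quad y\in[q,1].
\end{equation}

Couple the two modules monotonically and in stationarity, with the same leaders. Let $g=\beta q/2\ge4$ and $t_D=2D\log(2g)$. The event $E$ that both leaders play $0$ throughout $[0,t_D]$ has probability $\pi_0e^{-2f(0)t_D}$, where $\pi_0>0$ depends only on $\beta$ and $q$.

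Given $E$, layer $1$ observes an average of at least $q(1+\eta)$ in the upper module, and at most $q(1-\eta)$ in the lower one. By monotonicity, we may use these two values, and start the upper layers from all zeros and the lower layers from all ones. The resulting chains do not depend on $y$.

Their layer fractions form density-dependent Markov chains with Lipschitz drift. By Kurtz's theorem \cite{Kurtz}, such chains converge in probability to their drift equation on bounded time intervals as $M\to\infty$. Write the fraction of layer $d$ as $(1+\zeta_d)/2$. For the upper module, the equation is
\[
\dot\zeta_d=\tanh(g\zeta_{d-1})-\zeta_d,\qquad\zeta_0\equiv\eta.
\]
Its rest point satisfies $\eta_0=\eta$ and
\[
\eta_d=\tanh(g\eta_{d-1})\ge\min\{2\eta_{d-1},1/2\},
\]
so $\eta_D\ge1/2$. Since $\tanh(g\,\cdot)$ is $g$-Lipschitz, induction on $d$ gives
\[
|\zeta_d(t)-\eta_d|\le2(2g)^{d-1}e^{-t/2}.
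\]
Hence $\zeta_D(t_D)\ge1/2-1/g\ge1/4$. Symmetrically, $\zeta_D(t_D)\le-1/4$ in the lower module.

The modules remain ordered outside $E$. For $M$ large in terms of $D$, we conclude that
\[
R_+(y)-R_-(y)\ge\frac{\pi_0}5\,e^{-4f(0)D\log(2g)}.
\]
Since $f(0)\le e^{-2g}$ and $g\ge4$, we have $4f(0)\log(2g)<\log2$. This proves \eqref{eq:steep} for large $D$.

By \eqref{eq:R} and continuity, some $y\in[q,1]$ satisfies $R_+(y)+R_-(y)=2y$. For this $y$,
\begin{equation}\label{eq:bistable}
R_-(y)<y-\eta<y+\eta<R_+(y).
\end{equation}

\textit{The network.} Take $n$ modules with $w=q/y$, so that $N=n(DM+2)$. Replace their input by the fraction $Y$ of all last-layer agents who play $1$.

Start this network at the same profile as $n$ independent stationary modules with input $y+\eta$, and couple the two systems monotonically. Let $Y'$ be the last-layer fraction of the independent modules. As long as $Y'\ge y+\eta$, every revision preserves the order of the two systems, and so $Y\ge Y'$.

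The independent modules have their stationary law after each revision. By \eqref{eq:bistable} and Hoeffding's inequality, this law gives probability at most $e^{-c''n}$ to $\{Y'<y+\eta\}$, for some $c''>0$. A union bound over revisions gives
\[
\Pr\big(Y(t)<y+\eta\big)\le(1+Nt)e^{-c''n}.
\]
In the same way, a second initial law gives $Y(t)\le y-\eta$ with the same error bound, after decreasing $c''$ if necessary. At $t=e^{c''n/2}$, the distance between the two laws tends to one as $n\to\infty$. They cannot both be within $1/4$ of the stationary law.
\end{proof}

\section{Numerical results}

We evaluate the formulas at $q=0.36$, where $\beta_c\approx8.25$. The table shows the limits in Theorems \ref{thm:mf} and \ref{thm:main}. No simulation is involved.

\begin{center}
\begin{tabular}{c|cccc}
$\beta$ & $4$ & $6$ & $8$ & $9$\\\hline
$\lim\underline p(t)$ & $0.73$ & $0.83$ & $0.90$ & $0.07$\\
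$\lim\overline p(t)$ & $0.895$ & $0.976$ & $0.994$ & $0.997$
\end{tabular}
\end{center}

The guarantee improves with rationality up to $\beta_c$, where it drops discontinuously. For the target $p=0.8$, we have $\beta_1\approx5.3$ and $\beta_\infty\approx3.2$. High connectivity thus reduces the required rationality by about $40\%$ in this example.

\section{Conclusions and future work}

We determined the exact level of coordination that LLL guarantees over all networks, when every threshold is at most $q<1/2$. For a prescribed majority, the admissible values of rationality form an interval, which may be empty. High connectivity moves its lower end from $\beta_1$ to $\beta_\infty$, and leaves its upper end at $\beta_c$.

Three questions remain open. The exponent $c$ in Theorem~\ref{thm:main} is small, and we do not know whether $\underline p(t)$ approaches $p_\circ$ exponentially fast. We have not determined the exact guarantee at a fixed connectivity $K>1$. Finally, the networks of Theorem~\ref{thm:slow} are directed, and it is open whether irregular undirected graphs can mix slowly when $\beta<\beta_c$.

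\end{document}
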